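# Limits of Linear Convergence in Quadratic Decomposable Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, He and Milenkovic solve quadratic decomposable submodular function minimization (QDSFM) at a linear rate by random coordinate descent (RCD). We determine how far this guarantee can be strengthened in three directions, using only hyperedges with at most three vertices. Their iteration bound is tight in all of its parameters simultaneously. No local algorithm has a linear rate independent of the number of vertices $N$: for regularization parameter $\beta\le1$, the optimal relative error after $T$ rounds is $\Theta(\min\{1,1/(T\sqrt\beta)\})$. Finally, the logarithmic dependence on the accuracy $\epsilon$ is lost when $\beta$ has to be tuned. On an unweighted hypergraph of bounded degree with a constant number of labels, varying $\beta$ over $[1,2]$ can produce every labeling of $\Omega(N)$ vertices. Under the Strong Exponential Time Hypothesis, no tuning algorithm improves on the exponent of $1/\epsilon$ in grid search. None of these lower bounds holds for graphs.

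## 1 Introduction

A function $F$ on the subsets of $[N]=\{1,\dots,N\}$ is submodular if $F(S)+F(S')\ge F(S\cup S')+F(S\cap S')$ for all $S,S'$. Its Lovász extension is convex, which makes it a convenient regularizer [2]. Semi-supervised learning (SSL) and PageRank on graphs and hypergraphs lead to programs of the form

$$\min_x\ \|x-a\|_W^2+\sum_{r\in[R]}[f_r(x)]^p,$$

where each $f_r$ is a Lovász extension and $W$ is a positive diagonal matrix. Usually $W$ is a tunable multiple $\beta$ of the identity or of the degree matrix $D$.

The case $p=1$ is *decomposable submodular function minimization* (DSFM). Nishihara et al. [4] proved a linear rate for alternating projections, along with a lower bound for that method. Ene et al. [5] showed that RCD needs $O(N^2R\log\frac1\epsilon)$ iterations. Li and Milenkovic [6] showed that a path attains the underlying weak strong convexity constant, and noted that this alone does not give a lower bound for RCD.

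The case $p=2$ is QDSFM. Hein et al. [3] studied it on hypergraphs, and Li, He and Milenkovic [1] gave the first linearly convergent algorithms. For $W=\beta D$ and $\max_{i,j}D_{ii}/D_{jj}\le\kappa$, their Corollary 4.5 bounds the number of RCD iterations by

$$O\!\left(N^2R\,\kappa\,\max\{1,\beta^{-1}\}\log\tfrac1\epsilon\right).\tag{1}$$

Their experiments showed a milder dependence on $\beta$ and $\kappa$, which suggests that (1) might be loose. Later, Ameranis et al. [7] gave first-order methods with polynomial dependence on $1/\epsilon$. Yoshida [8] used global flow algorithms to solve the hypergraph problem in almost-linear time for one given $\beta$.

We prove three lower bounds, each with a matching upper bound (see Table 1). First, the entire product in (1) is necessary for RCD. Second, we determine the best dimension-free rate of any local algorithm, and it is sublinear. Third, we show that as $\beta$ varies, the solution on an unweighted hypergraph can enumerate all assignments of a Boolean formula and evaluate each of them. Consequently, the polynomial-time guarantees for one value of $\beta$ cannot be extended to choosing $\beta$ unless P = NP.

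| Worst-case quantity | Graphs | Hyperedges of size at most 3 |
|---|---|---|
| RCD iterations divided by $\log\frac1\epsilon$ | $O(R\max\{1,\beta^{-1}\})$ | $\Theta(N^2R\kappa\max\{1,\beta^{-1}\})$ |
| Local rounds for relative error $\epsilon$, $\beta\le1$ | $O(\beta^{-1/2}\log\frac1\epsilon)$ | $\Theta(\beta^{-1/2}\epsilon^{-1})$ |
| Sign vectors as $\beta$ varies | $O(N^2)$ | $2^{\Theta(N)}$ |
| Time to tune $\beta$ to accuracy $\epsilon$ | $\mathrm{poly}(N,\log\frac1\epsilon)$ | $\mathrm{poly}(N)\,\epsilon^{-1+o(1)}$, under SETH |

*Table 1: The lower bounds in the last column are proved here. The bounds for graphs are standard.*

## 2 Notation and Problem Formulation

Consider hyperedges $S_r\subseteq[N]$ with weights $w_r>0$, for $r\in[R]$. Write

$$\mathrm{osc}_r(x)=\max_{i\in S_r}x_i-\min_{i\in S_r}x_i,\qquad D_{ii}=\sum_{r:\,i\in S_r}w_r,\qquad \|x\|_W^2=x^TWx .$$

The function $\sqrt{w_r}\,\mathrm{osc}_r$ is the Lovász extension of a scaled cut function. We study

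$$\text{QDSFM:}\qquad\min_x\ \|x-a\|_W^2+\sum_{r\in[R]}w_r\,\mathrm{osc}_r(x)^2,\tag{2}$$

and denote its unique solution by $x^*$. In SSL, $a\in\{-1,0,1\}^N$ records the known labels, and the sign of $x_i^*$ predicts the label of $i$ [3]. For $W=\beta D$, the vector $Dx^*$ is the PageRank with preference vector $Da$ and damping factor $1/(1+\beta)$.

**The current law.** The subgradient optimality condition for (2) has an electrical form. Hyperedge $r$ carries a current $w_r\,\mathrm{osc}_r(x)$ from its highest vertices to its lowest ones, and the current may be divided arbitrarily among tied vertices. A vector $x$ is optimal if and only if some such division satisfies

$$W_{ii}(a_i-x_i)+(\text{net current into }i)=0\qquad\text{for all }i.$$

**The dual problem.** In the dual of [1, Lemma 4.1], put $y_r=2\xi_r$, minimize over the scalars $\phi_r$, and divide by four. This gives

$$\min_\xi\ g(\xi)=\|x(\xi)\|_W^2+\sum_r\frac{\|\xi_r\|_1^2}{4w_r},\qquad x(\xi)=a-W^{-1}\sum_r\xi_r,\tag{3}$$

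where $\xi_r$ ranges over the zero-sum vectors supported on $S_r$. Let $g^*$ be the optimal value. Subtracting $\|x(\xi)-x^*\|_W^2$ from $g$ leaves a convex function with the same subdifferential at an optimum. Hence

$$g(\xi)-g^*\ge\|x(\xi)-x^*\|_W^2.\tag{4}$$

An RCD iteration samples $r$ with probability $\pi_r>0$ and minimizes $g$ exactly over $\xi_r$. Algorithm 1 of [1] samples uniformly and starts from $\xi=0$. For every positive diagonal $W$, it satisfies $\mathbb E\,g(\xi^{(k)})\to g^*$ [1, Theorem 4.4].

## 3 Tightness of the RCD Rate

On graphs the dual is strongly convex, and $O(R\max\{1,\beta^{-1}\}\log\frac1\epsilon)$ iterations suffice [9]. A third vertex per hyperedge already forces the extra factor $N^2\kappa$. All proofs are in the Supplement.

**Theorem 3.1.** Let $N\ge32$, $R\ge2N$, $\kappa\ge4$ and $\beta>0$. There is an instance of (2) with $W=\beta D$, hyperedges of size at most three, and degree ratio at most $\kappa$, with the following property. For every sampling distribution $\pi$ there is a $\lambda\in(0,1)$ such that:

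1. From a suitable non-optimal start, $\mathbb E[g(\xi^{(k)})-g^*]\ge(1-\lambda)^{2k}[g(\xi^{(0)})-g^*]$ for all $k$.
2. From $\xi^{(0)}=0$, we have $\mathbb E\|x(\xi^{(k)})-x^*\|_W^2\ge c(1-\lambda)^{2k}$ for all large $k$, where $c>0$ does not depend on $k$.

Moreover,

$$\lambda\le\frac{2560\min\{1,\beta\}}{N^2R\kappa}\ \text{ for uniform }\pi,\qquad\lambda\le\frac{10240\min\{1,\beta\}}{N^3\kappa}\ \text{ for every }\pi.$$

Thus the coefficient of $\log\frac1\epsilon$ in (1) is optimal up to an absolute constant, even for the primal error. For $R=O(N)$, importance sampling cannot improve it. The constant $c$ depends on the instance and on $\pi$, so the second claim concerns the limit $\epsilon\to0$.

The instance has two slow modes. One is a weighted version of the path example in [6]. The other moves current between overlapping hyperedges without changing $x$, and it is the reason that $\beta^{-1}$ multiplies $N^2\kappa$. Near the optimum we track the expected iterate, as Gower and Richtárik [10] do for linear systems.

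## 4 The Optimal Rate of Local Algorithms

We next ask whether a different method can remove the dependence on $N$. Call an algorithm *$T$-local* if its output at vertex $i$ depends on $a_j$ only for vertices $j$ within distance $T$ of $i$. It may know $\beta$ and the entire hypergraph, and it may use shared random bits. This model covers $T$ rounds of message passing between vertices and hyperedges, including the alternating projection method of [1] and message-passing neural networks.

**Theorem 4.1.** Let $W=\beta D$, $0<\beta\le1$ and $T\ge1$. There is an unweighted 6-regular 3-uniform hypergraph with $N\le40T/\sqrt\beta$ on which every $T$-local algorithm has, for some $a\ne0$, an output $\hat x$ satisfying

$$\mathbb E\|\hat x-x^*\|_D\ge\frac1{360}\min\Big\{1,\frac1{T\sqrt\beta}\Big\}\|a\|_D .$$

Conversely, on every hypergraph some $T$-local algorithm achieves $\|\hat x-x^*\|_D\le4\|a\|_D/(T\sqrt\beta)$ for all $a$.

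On graphs, Chebyshev iteration has relative error $O(e^{-\Omega(T\sqrt\beta)})$. On hypergraphs, a current flowing in one direction can lock vertices together over long distances in another. The upper bound follows by applying the accelerated method of Beck and Teboulle [11] to (3).

## 5 Tuning the Parameter $\beta$

In applications, including the experiments of [1], $\beta$ is selected by its classification error. In this section $W=\beta I$ with $\beta\in[1,2]$, and $x^*(\beta)$ denotes the solution. Call an instance *plain* if its hypergraph is unweighted, regular, 3-uniform and free of repeated hyperedges, and if $a\in\{-1,0,1\}^N$. For degree $d$ we have $W=(\beta/d)D$, so the results also apply to the degree normalization.

**Theorem 5.1.**

1. For every $n$ there is a plain instance with $O(n)$ vertices, degree $O(1)$ and $O(1)$ labels, containing $n$ vertices on which the sign of $x^*(\beta)$ takes all $2^n$ patterns in $\{+,-\}^n$.
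2. For every $\eta\in(0,1)$ and all sufficiently small $\epsilon$, there is a plain instance with $O_\eta(\log\frac1\epsilon)$ vertices and degree $O_\eta(1)$ in which one coordinate $x_v^*(\beta)$ attains both $\epsilon$ and $-\epsilon$ on each of at least $\epsilon^{-1+\eta}$ disjoint intervals.

The path $x^*(\beta)$ is Lipschitz (Lemma C.2), so $O(\|a\|/\epsilon)$ constant pieces approximate it within $\epsilon$. By the second claim, higher-order interpolation cannot improve this exponent. A piecewise polynomial approximation with error below $\epsilon$ needs a breakpoint or a zero in every one of the intervals.

The construction also gives a lower bound on running time. In the *tuning problem*, we are given a plain instance, a validation vertex $v$, and a rational $\epsilon\in(0,1)$ written in binary. We must distinguish between

$$\max_{\beta\in[1,2]}x_v^*(\beta)\ge\epsilon\qquad\text{and}\qquad\max_{\beta\in[1,2]}x_v^*(\beta)\le-\epsilon.$$

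The Strong Exponential Time Hypothesis (SETH) [20] asserts that for every $\eta>0$ there is a $k$ for which $k$-SAT on $n$ variables has no $O(2^{(1-\eta)n})$-time algorithm.

**Theorem 5.2.** The tuning problem is NP-hard. Grid search solves it in time $\epsilon^{-1}\mathrm{poly}(N,\log\frac1\epsilon)$. Under SETH, no algorithm solves it in time $\epsilon^{-1+\eta}\mathrm{poly}(N)$, for any $\eta\in(0,1)$.

The hard instances in Theorem 5.2 have polynomial degree. The constant degree in Theorem 5.1 is large, and we have not optimized it.

**Both the square and the hyperedges are needed.** On a graph with Laplacian $\mathcal L$, we have $x^*(\beta)=\beta(\beta I+\mathcal L)^{-1}a$. Each coordinate vanishes identically or has fewer than $N$ positive zeros. Hence there are $O(N^2)$ sign vectors, and tuning reduces to root isolation. Du et al. [16] use such root counting to show that tuning label propagation on graphs has pseudo-dimension $O(\log N)$, which they prove tight.

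For $p=1$ on an unweighted hypergraph, the set $\{i:x_i^*>0\}$ is the smallest minimizer of $\mathrm{cut}(S)-2\beta\sum_{i\in S}a_i$ [2]. Cuts take at most $R+1$ values, so at most $2R+1$ such sets occur.

**Earlier constructions.** Exponentially long solution paths are known for support vector machines [12], the Lasso [13] and flows with piecewise quadratic costs [14]. Sharma [15] builds on the paths of [13] to study the hardness of Lasso tuning. The constructions in [12–14] choose numerical data at widely separated scales, and a plain instance has no such data. We use instead the identity

$$(h-\min\{z,u\})^2+(h+\max\{z,u\})^2=2h^2+z^2+u^2+2h|z-u|.$$

It shows that two unweighted triples compare $z$ with $u$, with a strength set by the value $h$ of another vertex. A chain of edges makes $h$ decay geometrically; related chains are used in [19] to bound the coefficients of quadratic programs. We assemble the comparisons into an iterated sawtooth map, an idea familiar from folding analog-to-digital converters and from Telgarsky's depth separation [18]. The main difficulty is that all stages are optimized jointly, so each stage acts back on the earlier ones.

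# Supplement

## A Proofs for the RCD Lower Bound

### A.1 Preliminary Notation and Lemmas

Put $n=\lfloor N/4\rfloor\ge N/5$. For $2\le i\le N-1$, triple $i$ is $\{i-1,i,i+1\}$. It is *light*, with weight $w_i=1$, if $n+3\le i\le N-n-2$. Otherwise it is *heavy*, with weight $w_i=\kappa/4$. The remaining $R-N+2$ components are edges $\{i,i+1\}$, and each consecutive pair is used at least once. They have a weight $\omega\le1/R$, fixed below. All degrees lie in $[1,\kappa]$.

Let $\sigma_i=(-1)^i$, and let $\chi_i$ be the $i$th unit vector. We parametrize the dual blocks of triple $i$ and of an edge $r$ on $\{i,i+1\}$ by

$$\sigma_i\,[p_i(\chi_i-\chi_{i-1})+q_i(\chi_i-\chi_{i+1})]\qquad\text{and}\qquad\sigma_is_r(\chi_i-\chi_{i+1}).$$

Write $v=(p,q,s)$ and $Av=\sum_r\xi_r$. When $s=0$,

$$Av=0\iff p_2=q_{N-1}=0\ \text{ and }\ q_i+p_{i+1}=0\ \ (2\le i\le N-2).\tag{5}$$

Define

$$Q(v)=\|Wa-Av\|_{W^{-1}}^2+\sum_i\frac{(p_i+q_i)^2}{w_i}+\sum_r\frac{s_r^2}{\omega}.$$

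Then $g\ge Q$, with equality whenever $p,q\ge0$. Let $v^THv$ be the quadratic part of $Q$. If it vanishes, then $s=0$, $p_i+q_i=0$ and $Av=0$, so (5) gives $v=0$. Thus $H$ is positive definite.

Let $v^*$ have $p_i=q_i=w_i$ and $s_r=2\omega$, and choose $a=\sigma+W^{-1}Av^*$. Every partial derivative of $Q$ at $v^*$ equals $-4+4=0$. Hence $v^*$ is the unique minimizer of both $Q$ and $g$, and $Q(v^*+e)=g^*+\|e\|_H^2$.

Let $\tau$ be the least eigenvalue of $H$ at $\omega=1/R$. Decreasing $\omega$ increases $H$ in the semidefinite order. So every error $e$ in

$$U=\{e:\|e\|_H^2<\tau\}$$

has $\|e\|_\infty<1$, and therefore $g=Q$ at $v^*+e$. We now fix $\omega\le 1/R$ so that $4\omega+8\omega^2/\beta<\tau$.

Let $M$ be block diagonal with blocks $H_{rr}/\pi_r$. Put $\lambda=\min_{v\ne0}v^THv/v^TMv>0$, and fix $u\ne0$ with $Hu=\lambda Mu$.

**Lemma A.1.** If the current error $e$ lies in $U$, then updating block $r$ replaces it by $e^+=e-P_re\in U$, where $P_r$ is the $H$-orthogonal projection onto that block. Moreover, $\mathbb E[u^THe^+]=(1-\lambda)u^THe$.

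*Proof.* The block minimizer of $Q$ has error $e-P_re$. This error lies in $U$, where $g=Q$. Since $g\ge Q$ everywhere, the same point is the unique block minimizer of $g$. The last claim follows from $\sum_r\pi_rP_r=M^{-1}H$. ∎

**Lemma A.2.** Some edge coordinate of $u$ is nonzero.

*Proof.* Suppose $u=(p,q,0)$, and let $z=W^{-1}Au$. The row of $Hu=\lambda Mu$ for an edge on $\{i,i+1\}$ gives $z_i=z_{i+1}$. The entries of $Wz=Au$ sum to zero, so $z=0$. Subtracting the rows for $p_i$ and $q_i$ now gives

$$p_i/W_{i-1,i-1}=q_i/W_{i+1,i+1}.$$

Together with (5), this yields successively $p_2=q_2=p_3=\dots=0$, a contradiction. ∎

### A.2 Proof of Theorem 3.1

**The bounds on $\lambda$.** For integer $i$, let

$$\psi_i=\max\{0,\ \min\{1,\ (i-2)/n,\ (N-1-i)/n\}\}.$$

Then $\sum_i(\psi_i-\psi_{i-1})^2=2/n$, and $\psi_{i-1}=\psi_i=\psi_{i+1}=1$ for every light triple $i$. We use two test vectors, both with $s=0$.

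- Take $q_i=\psi_i$ and $p_i=-\psi_{i-1}$. Then $Av=0$ by (5), and only heavy triples contribute to $v^THv$. Hence $v^THv=8/(n\kappa)$.
- Take $q_i=-p_i=\sigma_i\psi_i$. Then $(Av)_j=\psi_{j+1}-\psi_{j-1}$, which is nonzero only at centers of heavy triples. Since $\|Av\|^2\le8/n$, we get $v^THv\le32/(n\beta\kappa)$.

Let $I$ be the set of $i$ for which triples $i,i+1,i+2$ are all light. Then $|I|=N-2n-6\ge N/4$. For $i\in I$, both test vectors have $q_i^2=1$, and $W_{i+1,i+1}\le4\beta$. Thus $v^TMv\ge\Sigma/(4\beta)$, where $\Sigma=\sum_{i\in I}1/\pi_i$. It follows that

$$\lambda\le\frac{640\min\{1,\beta\}}{N\kappa\Sigma}.$$

Uniform sampling gives $\Sigma\ge NR/4$. For every $\pi$, the Cauchy–Schwarz inequality gives $\Sigma\ge|I|^2\ge N^2/16$. This proves both bounds, and shows that $\lambda<1$.

**Claim 1.** Start with an error that is a small nonzero multiple of $u$. The claim follows from Lemma A.1 and the inequality

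$$\mathbb E\|e\|_H^2\ge(\mathbb E\,u^THe)^2/\|u\|_H^2.\tag{6}$$

**Claim 2.** By Lemma A.2, there is an edge $r_0$ with $u_{r_0}\ne0$. Let $\hat e$ minimize $\|e\|_H$ subject to $e_{r_0}=-2\omega$. Then

$$\|\hat e\|_H^2\le4\omega^2H_{r_0r_0}\le4\omega+8\omega^2/\beta<\tau.$$

So $\hat e\in U$, and $v^*+\hat e$ is the unique minimizer of both $Q$ and $g$ subject to $s_{r_0}=0$. Also, $H\hat e$ is a nonzero multiple of the unit vector for $r_0$, so $u^TH\hat e\ne0$.

Delete edge $r_0$ while keeping $W$ and $a$. Uniform RCD on this smaller instance converges from zero to $v^*+\hat e$, by [1, Theorem 4.4] and $g\ge Q$. Hence some finite sequence of updates leads from zero to an error $e\in U$ with $u^THe\ne0$. On the full instance, this sequence has positive probability under $\pi$. Conditional on it, Lemma A.1 and (6) give $\mathbb E\|e^{(k)}\|_H^2\ge c_0(1-\lambda)^{2k}$ for all later $k$ and some $c_0>0$.

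It remains to pass to the primal error. The map $A$ is injective on each block, and $\sum_r\pi_rP_r$ is invertible. So $\max_r\|AP_re\|_{W^{-1}}$ is a norm of $e$, and is at least $c_1\|e\|_H$ for some $c_1>0$. Thus one choice of the next block moves $x$ by at least $c_1\|e^{(k)}\|_H$ in the $W$-norm. Repeating the previous block does not move $x$ at all. One of these two outcomes is at distance at least $c_1\|e^{(k)}\|_H/2$ from $x^*$, and it has probability at least $\min_r\pi_r$. Squaring and taking expectations proves the claim. ∎

## B Proof of Theorem 4.1

**Lower bound.** Let $m=\lceil4/\sqrt\beta\rceil\le5/\sqrt\beta$ and $\theta=2\pi/m\le\pi/2$. The vertex set is $\mathbb Z_m\times\mathbb Z_{8T}$, so $N=8mT$. For each vertex $(i,j)$, include the two triples

$$\{(i,j),\ (i,j+1),\ (i\pm1,j)\}.$$

This hypergraph is 6-regular.

Suppose $x_{ij}=x_i$ is constant on rows, and every triple divides its current equally between its two vertices in the same row. The net current into $(i,j)$ is then $2(x_{i+1}+x_{i-1}-2x_i)$. Consequently, if $a_{ij}$ is a linear combination of $\cos i\theta$ and $\sin i\theta$, the current law gives

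$$x^*=ca,\qquad c=\frac{6\beta}{6\beta+4(1-\cos\theta)}\ge\frac12.$$

Here we used $4(1-\cos\theta)\le2\theta^2\le\pi^2\beta/2$.

Put $\eta=\min\{1,1/(30T\sqrt\beta)\}$. Let $b_j=1$ on $4T$ consecutive columns and $b_j=-1$ on the others. Consider the two inputs

$$a_{ij}=\cos i\theta+\eta\sin i\theta,\qquad a'_{ij}=\cos i\theta+\eta\,b_j\sin i\theta.$$

The first has solution $ca$. We claim that the second has solution $x'_{ij}=c\cos i\theta$.

At $x'$, dividing the currents unequally lets us transfer current between $(i,j)$ and $(i,j+1)$, in either direction and independently for each pair. Any amount up to

$$\tfrac12|x'_{i+1}-x'_i|+\tfrac12|x'_{i-1}-x'_i|\ \ge\ c\sin\theta\,|\sin i\theta|\ \ge\ 0.4\sqrt\beta\,|\sin i\theta|$$

is available, because $\sin\theta\ge4/m$. The extra source at $(i,j)$ is $6\beta\eta\,b_j\sin i\theta$. Routing these sources along row $i$, half through each end of the positive block, needs transfers of at most

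$$12T\beta\eta|\sin i\theta|\le0.4\sqrt\beta|\sin i\theta|.$$

So the current law holds at $x'$.

On the middle $2T$ columns of the positive block, a $T$-local algorithm gives the same output for $a$ and $a'$. On these columns, the squared Euclidean distance between the solutions is $c^2\eta^2N/8\ge\eta^2N/32$. Also $\|a\|^2=\|a'\|^2=N(1+\eta^2)/2\le N$. By the triangle inequality, the expected relative error on one input is at least $\eta/12$. Since $D=6I$, this proves the lower bound.

**Upper bound.** Use the norm $\|\xi\|_*^2=\sum_r\|\xi_r\|^2/w_r$. The Cauchy–Schwarz inequality at each vertex gives $\|\sum_r\xi_r\|_{W^{-1}}^2\le\|\xi\|_*^2/\beta$. Thus the first term of (3) has an $L$-Lipschitz gradient with $L=2/\beta$. An optimum satisfies $\|\xi^*\|_*^2\le4g^*\le4g(0)=4\|a\|_W^2$.

By [11, Theorem 4.4], $T$ accelerated proximal gradient steps from zero give

$$g(\xi^{(T)})-g^*\le\frac{2L\|\xi^*\|_*^2}{(T+1)^2}\le\frac{16\|a\|_W^2}{\beta T^2}.$$

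The proximal step separates over hyperedges, so the output $x(\xi^{(T)})$ is $T$-local. Inequality (4) completes the proof. ∎

## C Proofs for Tuning the Parameter

### C.1 The Network

Fix an odd integer $K\ge3$, and put

$$\Lambda=250K,\qquad E=4\Lambda,\qquad L=50KE.$$

We first build a hypergraph with integer weights. Every vertex $v$ has a *mirror* $\bar v$ with $a_{\bar v}=-a_v$. Each hyperedge below is included together with its mirror image. An edge $\{v,\bar v\}$ is its own image and is included once. By uniqueness, $x=x^*(\beta)$ satisfies $x_{\bar v}=-x_v$. The levels are $0,\dots,\ell$, mirrors share a level, and unspecified labels are zero.

**Rails.** Level $k$ contains the rail vertices $h_k$ and $\bar h_k$, joined by an edge of weight $G\Lambda/2$. For $k\ge1$, the edge $\{h_{k-1},h_k\}$ has weight $G$. We set $a_{h_0}=1$. The integer $G$ is specified below.

**Sensor.** Level 0 contains a vertex $s$ with $a_s=-1$, and an edge $\{s,\bar s\}$ of weight $G\Lambda/2$. Two pendant vertices with label $1$ are joined to $s$ by edges of weights 1 and 2. They belong to no level.

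**Cells.** A cell on level $k\ge1$ is a path of *taps* $u_1,\dots,u_K$ whose edges have weight $L$. It is attached to the rails by edges $\{\bar h_k,u_1\}$ and $\{u_K,h_k\}$ of weight $E$. Its *inputs* consist of hyperedges of weight 1 and are of two kinds.

- An input from a non-rail vertex $z$ on level $k-1$ is the pair of triples $\{h_{k-1},z,u_1\}$ and $\{\bar h_{k-1},z,u_1\}$.
- An input from a rail vertex $z\in\{h_{k-1},\bar h_{k-1}\}$ is the edge $\{z,u_1\}$.

In both cases $z$ is the *source*. Every cell is either a gate or a fold. A *gate* has at most three inputs. The *fold* of a cell $z_1,\dots,z_K$ on the preceding level has $K$ inputs, with sources $z_1,\bar z_2,z_3,\bar z_4,\dots,z_K$. Before mirroring, each non-rail pair $\{z,\bar z\}$ may supply at most two inputs.

Let $\Delta$ be the largest total weight of cell edges and input hyperedges at a rail vertex. Fix any integer $G\ge2+2\Delta$. There will always be a cell, so $G\ge E$.

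### C.2 Preliminary Notation and Lemmas

Write $V_k=x_{h_k}$ and $V_{-1}=\beta/G$. A vertex $z$ on level $k$ is *high* if $x_z\ge V_k/\Lambda$, and *low* if $x_z\le-V_k/\Lambda$. A cell is high or low if all its taps are. The next lemma controls the whole network; we prove it in Section C.5.

**Lemma C.1.** For every $\beta\in[1,2]$ and every level $k$, the following hold.

- (a) $V_k>0$ and $|\Lambda V_k-V_{k-1}|\le4V_k$. Every non-rail vertex $z$ on level $k$ has $|x_z|\le V_k/2$.
- (b) In every cell on level $k$, $x_{u_{j+1}}-x_{u_j}>2V_k/\Lambda$ for all $j<K$.
- (c) The inputs of a cell can be assigned values in $[-1,1]$, equal to $1$ for high sources and $-1$ for low sources, so that the cell is high if their sum is at least $1$ and low if it is at most $-1$.
- (d) The sensor $s$ is high at $\beta=1$ and low at $\beta=2$.

By (a), a high or low vertex on level $k$ has absolute value at least

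$$\epsilon_k=G^{-1}(252K)^{-k-2}.\tag{7}$$

By (b), the low taps of a cell form a prefix, the high taps form a suffix, and at most one tap is neither. If the first $j$ taps are low and all others are high, then the input values of its fold sum to

$$-\sum_{i\le j}(-1)^{i-1}+\sum_{i>j}(-1)^{i-1}=(-1)^j.\tag{8}$$

The following standard estimate underlies grid search; see [17] for related guarantees.

**Lemma C.2.** For any instance with $W=\beta I$ and any $\beta,\beta'\in[1,2]$, we have $\|x^*(\beta)-x^*(\beta')\|\le|\beta-\beta'|\,\|a\|$.

*Proof.* Call the solutions $x$ and $x'$. Monotonicity of the subdifferential gives $\langle\beta(a-x)-\beta'(a-x'),x-x'\rangle\ge0$. Therefore $\beta\|x-x'\|\le|\beta-\beta'|\,\|a-x'\|$. Comparing the objective at $x'$ and at zero gives $\|a-x'\|\le\|a\|$. ∎

A *chain* consists of a gate $C_1$ with a single input from $s$, followed by cells $C_2,\dots,C_{n+1}$, where $C_{k+1}$ is the fold of $C_k$. A cell *shows digit $j$* if its taps before $u_j$ are low and its taps after $u_j$ are high.

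**Lemma C.3.** In any network containing such a chain, there are pairwise disjoint closed subintervals of $[1,2]$, indexed by the words $(j_1,\dots,j_n)\in[K]^n$, with two properties. Throughout each interval, $C_k$ shows digit $j_k$ for all $k\le n$. The cell $C_{n+1}$ is high at one endpoint and low at the other.

*Proof.* We keep the network fixed and use induction on the length of the word. For the empty word, take $[1,2]$ and apply Lemma C.1(c,d).

Suppose $C_k$ is high at one endpoint of an interval and low at the other. For each tap, the function $\zeta_j=\Lambda x_{u_j}/V_k$ is continuous in $\beta$ by Lemma C.2. So there is a closed subinterval $J_j$ on which $|\zeta_j|\le1$ and whose endpoints have $\zeta_j=1$ and $\zeta_j=-1$.

Since $\zeta_{i+1}-\zeta_i>2$ for all $i$, the intervals $J_j$ are disjoint, and $C_k$ shows digit $j$ on $J_j$. At the two endpoints of $J_j$, exactly $j-1$ and $j$ taps are low, and all others are high. By (8), the cell $C_{k+1}$ is high at one endpoint and low at the other. ∎

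**Lemma C.4.** Consider an instance with labels in $\{-1,0,1\}$, hyperedges of size two or three, positive integer weights, and weighted degrees at most $d$. One can replace each vertex by $O(d)$ copies and obtain a plain instance of degree $2d$ in which, for every $\beta$, each copy has the same solution value as its original.

*Proof.* Merge repeated hyperedges. Let $\Gamma=\mathbb Z_3^t$, with $t$ minimal such that $|\Gamma|\ge4d+1$, and fix a nonzero $e\in\Gamma$. The copies of $v$ are $(v,\gamma)$ for $\gamma\in\Gamma$, each with label $a_v$.

For a hyperedge of weight $w$, choose $w$ distinct shifts $\delta\in\Gamma$. For each shift and each $\gamma$, include

- $\{(u,\gamma),(v,\gamma),(z,\gamma+\delta)\}$ if the hyperedge is $\{u,v,z\}$;
- $\{(u,\gamma),(u,\gamma+e),(z,\gamma+\delta)\}$ if the hyperedge is $\{u,z\}$.

These triples are distinct. All copies of a vertex have the same degree, which is at most $2d$. The affine lines of $\Gamma$ are triples that form $(|\Gamma|-1)/2\ge2d$ parallel classes. Adding one class among the copies of a vertex raises their degrees by one. We use this to make every degree equal to $2d$.

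The new instance is invariant under translations of $\Gamma$, so its unique solution is constant on the copies of each vertex. On such vectors, the objective is $|\Gamma|$ times the original one. ∎

### C.3 Proof of Theorem 5.1

Take the network whose only cells form a chain $C_1,\dots,C_{n+1}$. We can choose $G$ depending only on $K$, and then all weighted degrees are bounded in terms of $K$. The network has $O(Kn)$ vertices and eight labels. Apply Lemma C.4.

For the first claim, take $K=3$. The middle tap of $C_k$ is high when the cell shows digit 1 and low when it shows digit 3. By Lemma C.3, the words in $\{1,3\}^n$ give all sign patterns.

For the second claim, choose $K$ with $K\ge(252K)^{1-\eta/2}$. Let $n$ be the largest integer with $\epsilon_{n+1}\ge\epsilon$. By Lemma C.3, (7) and continuity, any tap of $C_{n+1}$ attains both $\epsilon$ and $-\epsilon$ on each of $K^n$ disjoint intervals. We have $n=O_\eta(\log\frac1\epsilon)$ and $K^n=\Omega_\eta(\epsilon^{-1+\eta/2})$, which exceeds $\epsilon^{-1+\eta}$ for small $\epsilon$. ∎

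### C.4 Proof of Theorem 5.2

For the upper bound, use a grid of spacing $\epsilon/(2N)$ and compute each solution to accuracy $\epsilon/4$. Each problem is a convex quadratic program of polynomial size. Lemma C.2 shows that this distinguishes the two cases.

For the lower bounds we use three kinds of gates. A COPY gate has one input. An AND gate has two ordinary inputs and one from $\bar h_{k-1}$, which is always low. An OR gate has two ordinary inputs and one from $h_{k-1}$, which is always high. The output of a gate is its first tap.

By Lemma C.1(c), an AND gate is high if both ordinary sources are high, and low if at least one is low. The dual statement holds for OR, and COPY preserves both states. These statements hold even when the remaining source is neither high nor low.

Take a CNF formula with $n\ge2$ variables and polynomially many nonempty clauses. Put $b=\lceil\log_2n\rceil$, $q=\lceil n/b\rceil$ and $K=3\cdot2^b+1$. Split the variables into $q$ groups of size $b$, adding dummy variables if needed. Build a chain $C_1,\dots,C_{q+1}$.

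Number the assignments to a group by $\alpha\in\{0,\dots,2^b-1\}$. For group $k$, let $Y_{k,\alpha}$ be an AND gate whose ordinary sources are $\bar u_{3\alpha+1}$ and $u_{3\alpha+3}$, taken from $C_k$. Now implement the monotone circuit

$$\bigwedge_{\text{clauses }c}\ \ \bigvee_{(k,\alpha)\text{ satisfying }c}Y_{k,\alpha}.$$

Use balanced trees, with COPY gates to limit fan-out to two and to align levels. Each tap pair of the chain supplies one fold input and at most one other input, as required. The network has polynomial size and weights, and its output $v$ lies on a level $\ell=q+O(\log n)$. Set $\epsilon=\epsilon_\ell$.

**Satisfiable formulas.** Let $(\alpha_1,\dots,\alpha_q)$ be a satisfying assignment. By Lemma C.3, there is a $\beta$ at which each $C_k$, $k\le q$, shows digit $3\alpha_k+2$. Then every $Y_{k,\alpha_k}$ is high. Hence every clause is high, and $x_v\ge\epsilon$.

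**Unsatisfiable formulas.** Fix any $\beta\in[1,2]$. If $Y_{k,\alpha}$ is not low, then tap $u_{3\alpha+3}$ of $C_k$ is not low. By Lemma C.1(b), all later taps are high. Therefore $Y_{k,\alpha'}$ is low for every $\alpha'>\alpha$.

So each group has at most one assignment whose gate is not low. Choose that assignment, or an arbitrary one if there is none. The combined assignment falsifies some clause. All gates $Y_{k,\alpha}$ feeding that clause are low, so $x_v\le-\epsilon$.

Lemma C.4 turns the network into a plain instance with $N=\mathrm{poly}(n)$ in polynomial time. Since $252K\le2^{b+10}$,

$$\log_2\frac1\epsilon\le\Big(\frac nb+O(\log n)\Big)(b+10)+O(\log n)=n+O\Big(\frac n{\log n}\Big).$$

This proves NP-hardness. An algorithm running in time $\epsilon^{-1+\eta}\mathrm{poly}(N)$ would solve $k$-SAT in time $2^{(1-\eta)n+o(n)}$ for every fixed $k$, contradicting SETH. ∎

### C.5 Proof of Lemma C.1

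Let $m_k$ be the largest value of $|x_z|$ on levels $k,\dots,\ell$.

**A maximum principle.** If $m_k>0$, it is attained only on level $k$. Otherwise, by mirror symmetry, some vertex $z$ on a later level has $x_z=m_k$. This vertex is unlabeled, and all its neighbors lie on levels at least $k$. No hyperedge sends positive current into it, and $\beta(a_z-x_z)<0$. This contradicts the current law.

**The rails.** At $h_k$, the term $-\beta V_k$ and the currents of cell edges and inputs have total absolute value at most $(2+2\Delta)m_k\le Gm_k$. For $k\ge1$, the remaining currents sum to

$$G(V_{k-1}-V_k)+G(V_{k+1}-V_k)-G\Lambda V_k.$$

The middle term is absent on the last level. For $k=0$, the first term is replaced by $\beta a_{h_0}=GV_{-1}$. In every case,

$$|\Lambda V_k-V_{k-1}|\le4m_k.\tag{9}$$

We use induction on $k$, proving also that $m_k=V_k$. Abbreviate $m=m_k$, $V=V_k$ and $\hat V=V_{k-1}/\Lambda>0$. By (9),

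$$|\hat V-V|\le0.01m.\tag{10}$$

In particular, $m>0$ and $\hat V\le1.01m$. It suffices for (a) to show that $|x_z|\le m/2$ at all non-rail vertices on level $k$. Indeed, the maximum principle then gives $|V|=m$, and (10) forces $V=m$.

**Level 0.** A pendant vertex whose edge has weight $w$ sends the current $w\beta(1-x_s)/(w+\beta)$ into $s$. Put

$$\gamma(\beta)=\frac1{1+\beta}+\frac2{2+\beta}-1.$$

This function decreases from $1/6$ to $-1/6$ on $[1,2]$. The vertex $s$ lies in at most four input triples, each carrying current at most $2m$. The current law at $s$ gives

$$|G\Lambda x_s-\beta\gamma|\le\beta(2+\gamma)m+8m\le Gm.$$

Hence $|x_s-\gamma\hat V|\le m/\Lambda$. This gives $|x_s|\le m/2$, and so proves (a). Then $m=V$ and $\hat V\ge0.99V$, and the same estimate proves (d).

**Inputs on level $k\ge1$.** Fix a cell and write $x_j=x_{u_j}$. By induction and the maximum principle, $|x_1|<V_{k-1}$.

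Consider an input from a non-rail source $z$, so that $|x_z|\le V_{k-1}/2$. If $x_z>x_1$, its two triples together send $V_{k-1}-x_1$ into $u_1$. If $x_z<x_1$, they send $-V_{k-1}-x_1$. In a tie they send an intermediate amount. An input from a rail vertex sends $\pm V_{k-1}-x_1$. Thus every input sends

$$\theta V_{k-1}-x_1,\qquad\text{where }\theta\in[-1,1]\text{ and }\theta=\mathrm{sign}(x_z-x_1)\text{ if }x_z\ne x_1.$$

Let $\Theta$ be the sum of these values $\theta$. We claim that

$$x_1\ge0\ \Rightarrow\ \Theta\le3,\qquad x_1\le0\ \Rightarrow\ \Theta\ge-3.\tag{11}$$

For a gate this is immediate. For a fold, apply (b) on level $k-1$, and temporarily count the one tap that may be neither high nor low as high. By (8), at least $(K-1)/2$ sources then have each sign. So at least $(K-3)/2$ sources are actually low, and at least as many are actually high. If $x_1\ge0$, each low source has $\theta=-1$, which gives $\Theta\le K-(K-3)=3$. The other case is symmetric.

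**Taps on level $k\ge1$.** Each tap lies in at most four triples as a source. Their currents and the term $-\beta x_j$ have total absolute value at most $10m$. Sum the current law over $u_{j+1},\dots,u_K$ and divide by $E=1000K$. This gives

$$|50K(x_{j+1}-x_j)-(V-x_K)|\le0.01m.\tag{12}$$

Hence $\sum_{j<K}|x_{j+1}-x_j|\le0.041m$.

Summing the current law over the entire cell, which has at most $K$ inputs, gives

$$|x_1+x_K-\Theta\hat V/4|\le11Km/E=0.011m.$$

Combining these two estimates,

$$|x_j-\Theta\hat V/8|\le0.03m\qquad\text{for every }j.\tag{13}$$

By (11) and (13), $|x_1|\le\frac38(1.01m)+0.03m\le0.41m$. Every tap therefore has $|x_j|\le0.451m$. This proves (a) and $m=V$.

Now (12) gives $x_{j+1}-x_j\ge0.49V/(50K)>2V/\Lambda$, which is (b).

Finally, $|x_1|\le V/2<\hat V$. So high sources have $\theta=1$ and low sources have $\theta=-1$. If $\Theta\ge1$, then (13) gives $x_j\ge0.99V/8-0.03V>V/\Lambda$ for all $j$. The case $\Theta\le-1$ is symmetric. This proves (c) and completes the induction. ∎
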